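# Exact conditions for attaining environment-state limits in quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two quantum channels differ only in the state of an environment, no strategy distinguishes them better than direct access to that environment would. This limit is attained if one channel use can seize the environment state, as happens for bosonic dephasing channels. We determine when it is attained by arbitrary adaptive strategies without an energy constraint, in finite or infinite dimension. For faithful environment states with a finite sandwiched Rényi divergence of some order above one, the environment's Stein exponent is attained if and only if one channel use can, to arbitrary accuracy, imprint the Connes cocycle of the two states on a clock. Otherwise, an exponential strong converse holds at a strictly smaller, single-letter rate. For classical environments with a common support, attaining the Chernoff exponent is equivalent to seizability. In contrast, we exhibit a qubit environment whose Stein exponent is attained although it cannot be seized. For evolution under a Hamiltonian for a random time with positive density, we obtain a necessary and sufficient condition on the spectrum, answering a question of Huang, Lami, and Wilde. Finally, finite-dimensional channels with the same Choi support attain the Belavkin–Staszewski bound only if one probe and one measurement already do.

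## I. Introduction

Many quantum channels consist of a known interaction with an environment whose state is unknown. A basic example is evolution under a Hamiltonian $H$ for a random time with probability density $p$:
$$
\mathcal N_{p,H}(\rho):=\int_{-\infty}^{\infty}dt\,p(t)\,e^{-iHt}\rho\,e^{iHt}. \tag{1}
$$
When $H$ is the photon number operator $\hat n$, this is a bosonic dephasing channel (BDC).

Every strategy that calls such a channel $n$ times amounts to a measurement on $n$ copies of the environment state [2–5]. This gives the *simulation bound* on channel discrimination. The bound is attained when the channels are *environment seizable* [6], meaning that one call suffices to extract the environment state. The exact solutions for teleportation-covariant and thermal channels arise in this way [4,5]. Huang, Lami, and Wilde [1] showed that BDCs are seizable, and thereby reduced their discrimination to classical statistics. They left open how far this extends to the channels in (1), and expected it to do so for a large class of Hamiltonians.

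This raises a more general question: is seizing the only way to attain the simulation bound? A limitation on one call does not usually survive in the asymptotic regime. Entangled inputs can increase the Stein exponent [7], and do so for almost every pair of finite-dimensional channels [8]. Adaptivity can increase the Chernoff exponent [9]. Many calls might therefore close a gap that one call cannot.

We answer this question under the support and finiteness assumptions stated in Section III:

1. For general environments, we give a single-call condition that is necessary and sufficient for attaining the environment's Stein exponent. It is strictly weaker than seizability.
2. For classical environments, we show that attaining even one asymptotic exponent forces seizability, and hence equality with the classical problem for every $n$.
3. For the channels in (1), we express this condition in terms of the spectrum of $H$.
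4. In finite dimension, we determine when the Belavkin–Staszewski bound [10,11] is attained.

The closest earlier results are as follows. For states, Petz [12] characterized equality in data processing, both by recoverability and through the Connes cocycle. For finite-dimensional channels, the strong converse at the regularized relative entropy was proved recently [13], but it does not decide when that quantity equals the simulation bound. Xu and Fang [8] gave criteria for the regularized relative entropy to equal its single-call *lower* bound; see [14] for a related criterion for sets of states. Our results concern the *upper* bounds. Hayashi [15] studied the attainability of an analogous upper bound in estimation. Our converse adapts the interpolation method used for data processing and recoverability in [16,17]; see also [18].

Section II fixes the framework, and Sections III and IV present the results and examples. Sections V and VI contain the optimality and attainability arguments. Section VII treats general Hamiltonians, and Section VIII concludes. Appendix A proves two continuity statements, and Appendix B treats the Belavkin–Staszewski bound.

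## II. Quantum channel discrimination and environment states

### A. Quantum channel discrimination

All Hilbert spaces are separable. An adaptive strategy for distinguishing channels $\mathcal N_0,\mathcal N_1$ from $A$ to $B$ makes $n$ calls, interleaved with arbitrary channels that also act on a quantum memory. It ends with a binary measurement. No energy constraint is imposed. Let $\alpha_n$ and $\beta_n$ be the error probabilities under $\mathcal N_0$ and $\mathcal N_1$, respectively. The asymmetric and symmetric exponents are
$$
Z_n(\varepsilon):=\sup\Big\{-\tfrac1n\ln\beta_n:\alpha_n\le\varepsilon\Big\},\qquad 
C_n:=\sup\Big\{-\tfrac1n\ln(\alpha_n+\beta_n)\Big\},
$$
where $\varepsilon\in(0,1)$ and the suprema run over all adaptive strategies.

### B. Environment states

We allow the environment to have a classical and a quantum part. Let $(\mathcal X,\mu)$ be a standard $\sigma$-finite measure space and $E$ a Hilbert space. An environment state is a measurable family $\omega=(\omega(x))_x$ of positive operators on $E$ with $\operatorname{tr}\omega:=\int d\mu\operatorname{Tr}\omega(x)=1$. It is *faithful* if almost every $\omega(x)$ is injective. The environment is *classical* if $E=\mathbb C$.

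A measurable family of isometries $V_x:A\otimes E\to B\otimes G$ defines the channels
$$
\mathcal N_\omega(\rho):=\int d\mu(x)\operatorname{Tr}_G\big[V_x(\rho\otimes\omega(x))V_x^\dagger\big]. \tag{2}
$$
A *single-call protocol* consists of preprocessing, one call, and postprocessing, with a side memory. As in [1], the pair $(\mathcal N_{\omega_0},\mathcal N_{\omega_1})$ is *seizable* if some sequence of such protocols, independent of $i$, turns $\mathcal N_{\omega_i}$ into states converging to $\omega_i$ in trace norm.

To purify the environment, let $\mathcal K:=L^2(\mathcal X)\otimes E\otimes\bar E$. Its vectors are families $\eta(x)$ of Hilbert–Schmidt operators on $E$. The $V_x$ combine into an isometry
$$
V:A\otimes\mathcal K\to B\otimes W,\qquad W:=L^2(\mathcal X)\otimes G\otimes\bar E .
$$
The system $W$ holds everything that the experimenter does not receive. Put $V_\eta:=V(\,\cdot\otimes\eta)$, so that $\|V_\eta\|=\|\eta\|$. If $\eta\eta^\dagger=\omega$, then $V_\eta$ is a Stinespring isometry of $\mathcal N_\omega$.

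### C. Rényi divergences

For $\theta\in(0,1)$, let $\widetilde D_\theta$ denote the sandwiched Rényi divergence **of order $1/(1-\theta)$**. It has the finite value $\widetilde D_\theta(\rho\|\sigma)=d$ exactly when
$$
\rho=e^{\theta d}\,\sigma^{\theta/2}\kappa^{1-\theta}\sigma^{\theta/2} \tag{3}
$$
for a state $\kappa$ supported in the support of $\sigma$. Powers are always taken on the support.

This divergence is additive and obeys data processing. If it is finite for some $\theta$, it decreases to the relative entropy $D(\rho\|\sigma)$ as $\theta\downarrow0$. These facts hold on arbitrary von Neumann algebras [19], and so also for environment states.

## III. Main results

### A. General environments

Let $\omega_0,\omega_1$ be faithful. Their Connes cocycle is the family of unitaries
$$
w_s:=\omega_0^{is}\omega_1^{-is},\qquad s\in\mathbb R .
$$
The *clock channel* $\mathcal C_\omega$ acts on a clock with Hilbert space $L^2(\mathbb R)$. It applies $w_s$ to an environment in the state $\omega$, controlled on the clock position $s$, and then discards the environment. Thus it multiplies the integral kernel of the clock state by
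$$
c_\omega(s,s'):=\operatorname{tr}\big[w_s\,\omega\,w_{s'}^\dagger\big]. \tag{4}
$$
A coupling of the same form is used to measure work in quantum thermodynamics [20].

For a contraction $M:A\to B\otimes W$ and a state $\zeta$ on $W$, define
$$
h(M,\zeta):=1-\sup_{\rho}F\big(\operatorname{Tr}_B[M\rho M^\dagger],\zeta\big),
$$
where $\rho$ ranges over states on $A$ and $F(\rho,\sigma):=\|\sqrt\rho\sqrt\sigma\|_1$. Uhlmann's theorem gives
$$
|h(M,\zeta)-h(M',\zeta)|\le\|M-M'\|. \tag{5}
$$
With $\Omega_s:=w_s^\dagger\omega_0^{1/2}\in\mathcal K$, define the single-letter quantity
$$
g:=\inf_\zeta\int_{-\infty}^\infty\frac{\pi\,ds}{\cosh^2\pi s}\;h(V_{\Omega_s},\zeta)\ \ge 0. \tag{6}
$$
It vanishes when a change of probe can hide from $W$ the rotation of the environment by the cocycle.

**Theorem 1.** *Let $\omega_0,\omega_1$ be faithful, with $\widetilde D_\theta(\omega_0\|\omega_1)<\infty$ for some $\theta\in(0,1)$. Put $D:=D(\omega_0\|\omega_1)$ and $\mathcal N_i:=\mathcal N_{\omega_i}$. For every $r>D-g$ there is $c>0$ such that all adaptive strategies satisfy*
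$$
\beta_n\le e^{-nr}\quad\Longrightarrow\quad 1-\alpha_n\le e^{-nc}. \tag{7}
$$
*Moreover, the following are equivalent:*

- *(a) $\limsup_n Z_n(\varepsilon)=D$ for some $\varepsilon\in(0,1)$.*
- *(b) $g=0$.*
- *(c) There are single-call protocols $\Theta_m$ such that $\Theta_m(\mathcal N_i)\to\mathcal C_{\omega_i}$ for $i=0,1$, in trace norm on each input state.*
- *(d) $\lim_n Z_n(\varepsilon)=D$ for every $\varepsilon\in(0,1)$.*

In particular, the bound $D-g$ improves on the simulation bound whenever any improvement is possible.

### B. Classical environments

Let the environment states be probability densities $p,q$. Write
$$
L:=\ln\frac pq,\qquad r_\lambda:=\frac{p^\lambda q^{1-\lambda}}{\int p^\lambda q^{1-\lambda}},\qquad C(p\|q):=-\ln\min_{0\le\lambda\le1}\int p^\lambda q^{1-\lambda}.
$$
The pairs $(D(r_\lambda\|p),D(r_\lambda\|q))$ form the Hoeffding curve of optimal classical error exponents.

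**Theorem 2.** *Let $p\ne q$ be positive almost everywhere. The following are equivalent for the pair $(\mathcal N_p,\mathcal N_q)$:*

- *(a) It is seizable.*
- *(b) For every $n$, its achievable pairs $(\alpha_n,\beta_n)$ have the same closure as those of classical tests between $p^{\otimes n}$ and $q^{\otimes n}$.*
- *(c) $\limsup_n C_n=C(p\|q)$.*
- *(d) For some $\lambda\in(0,1)$, there are strategies for infinitely many $n$ with $\alpha_n\le e^{-nD(r_\lambda\|p)+o(n)}$ and $\beta_n\le e^{-nD(r_\lambda\|q)+o(n)}$.*

*If $\int p^aq^{1-a}<\infty$ for some $a>1$, these conditions are also equivalent to those of Theorem 1.*

So if one call cannot seize a classical environment, adaptive strategies miss every interior point of the Hoeffding curve.

### C. Evolution for a random time

Let $p\neq q$ be almost everywhere positive densities on $\mathbb R$. The almost-everywhere periods of $L$ form a proper closed subgroup of $\mathbb R$. Put $\Gamma:=(2\pi/t_0)\mathbb Z$ if $L$ has least period $t_0$, and $\Gamma:=\mathbb R$ if $L$ is not periodic.

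Call the spectrum of $H$ *$\Gamma$-thick* if, for every finite $S\subset\Gamma$ and every $\delta>0$, some real translate of $S$ lies in the $\delta$-neighborhood of the spectrum.

**Theorem 3.** *For such $p,q$ and any self-adjoint $H$, the pair $(\mathcal N_{p,H},\mathcal N_{q,H})$ satisfies conditions (a)–(d) of Theorem 2 if and only if the spectrum of $H$ is $\Gamma$-thick. If the spectrum is $\mathbb R$-thick, one sequence of single-call protocols seizes every probability density on $\mathbb R$.*

### D. The Belavkin–Staszewski bound

For finite-dimensional channels with Choi operators $J_0,J_1$ of equal support, the Stein exponent is at most [10]
$$
\widehat D:=\lambda_{\max}\Big(\operatorname{Tr}_B\big[J_0^{1/2}\ln\big(J_0^{1/2}J_1^{-1}J_0^{1/2}\big)J_0^{1/2}\big]\Big). \tag{8}
$$

**Theorem 4.** *For finite-dimensional channels whose Choi operators have the same support, $\limsup_nZ_n(\varepsilon)=\widehat D$ for some $\varepsilon\in(0,1)$ if and only if one call, with a reference system and followed by a measurement, yields outcome distributions of relative entropy $\widehat D$.*

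This extends to channels the fact that the Umegaki and Belavkin–Staszewski divergences of faithful states agree only when the states commute [21].

## IV. Examples

### A. Hamiltonians

For a BDC with positive densities, spread each density over the translates of $[-\pi,\pi)$ using the same positive weights. The channels and classical limits are unchanged, and $\Gamma\subseteq\mathbb Z$. The spectrum of $\hat n$ is $\mathbb Z$-thick, in agreement with [1].

A spectrum is $\mathbb R$-thick if it is unbounded above and its gaps tend to zero at infinity. Examples are a free particle, the hydrogen atom, $\hat n^a$ with $0<a<1$, and the two-mode Hamiltonian $\hat n_1+\sqrt2\,\hat n_2$. For these, every classical procedure on $n$ samples can be reproduced to arbitrary accuracy in total variation, for each density. This also covers estimation with a bounded cost.

In contrast, bounded spectra and spectra with diverging level spacing are not $\Gamma$-thick for any $\Gamma$. Neither contains arbitrarily long approximate progressions of a fixed step. Hence the Kerr oscillator $H=\hat n+\chi\hat n^2$, with any $\chi>0$, falls strictly short of the classical Chernoff exponent for every pair of distinct positive densities, even with unlimited energy.

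### B. Attaining the bound without seizing

Let $E$ be a qubit and $A$ a qutrit. Let $e_{k,\pm}$ be the eigenvectors of the Pauli operators $\sigma_k$, $k=1,2,3$. The input coherently selects which Pauli operator is measured on the environment:
$$
V\big(|k\rangle\otimes|v\rangle\big):=\sum_{b=\pm}\langle e_{k,b}|v\rangle\,|k,b\rangle_B|b\rangle_G .
$$
For $0<a<1/\sqrt2$ and $0<a'<1/\sqrt3$, take
$$
\omega_0=\tfrac12\big[I+a(\sigma_1+\sigma_2)\big],\qquad
\omega_1=\tfrac12\big[I+a'(\sigma_1+\sigma_2+\sigma_3)\big].
$$

**Proposition 5.** *These channels have Stein exponent $D(\omega_0\|\omega_1)$. Their single-call relative entropy is strictly smaller, and they are not seizable.*

*Proof.* Let $\vec v$ be the diagonal of the input state $\rho$. It can be any probability vector, and
$$
\operatorname{Tr}_B[V_\eta\rho V_\eta^\dagger]=\sum_b|b\rangle\langle b|\otimes\Big(\eta^\dagger\,\frac{I+b\,\vec v\cdot\vec\sigma}{2}\,\eta\Big)^{\!\mathsf T}.
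$$
Conjugation by $\omega_1^{is}$ rotates $(\frac12,\frac12,0)$ about the axis $(1,1,1)$. The orbit is the circle inscribed in the probability simplex. We may therefore choose $\vec v\cdot\vec\sigma=\frac12\omega_1^{is}(\sigma_1+\sigma_2)\omega_1^{-is}$. For $\eta=\Omega_s=\omega_1^{is}\omega_0^{1/2-is}$, the displayed state is then independent of $s$, because $\omega_0$ commutes with $\sigma_1+\sigma_2$. Hence $g=0$, and Theorem 1 gives the Stein exponent.

Since $\omega_0$ is bounded by a multiple of $\omega_1$, the single-call relative entropy is continuous in the probe, and some probe $\psi$ maximizes it. Suppose that the maximum equals $D(\omega_0\|\omega_1)$. By Petz's theorem [12], the channel $\Phi:\omega\mapsto\mathcal N_\omega(\psi)$ admits a recovery channel $\mathcal R$ such that $\mathcal R\circ\Phi$ fixes $\omega_0$ and $\omega_1$.

Then $\mathcal R\circ\Phi$ fixes the chord of the Bloch ball through these states. The endpoints of that chord are nonorthogonal pure states, and a qubit channel fixing two such states is the identity. But $\Phi$ leaves in $G$ a copy of the bit $b$, whose distribution depends on $\omega$ because $\vec v\ne0$. This is impossible for a reversible channel, so the maximum is strictly smaller than $D(\omega_0\|\omega_1)$. Data processing and lower semicontinuity now rule out seizability. ∎

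## V. Optimality

We first bound the increase of a Rényi divergence in one round. Let
$$
k_\theta(s):=\frac{\sin\pi\theta}{\cosh2\pi s-\cos\pi\theta}\ \ge\ \frac{\sin\pi\theta}{2\cosh^2\pi s}. \tag{9}
$$
This is the Poisson kernel of the strip $0\le\operatorname{Re}z\le1$ at the point $\theta$, on the boundary line $z=2is$. Its total mass is $1-\theta$.

**Lemma 6.** *Let $M(z):A\to B\otimes W$ be bounded and norm continuous on this strip, and analytic inside it. Put $\mathcal M_z:=\operatorname{Tr}_W[M(z)\cdot M(z)^\dagger]$. Suppose that, for some real $b$ and all real $y$,*
$$
\mathcal M_\theta=e^{-\theta b}\mathcal N_0,\qquad\|M(iy)\|\le1,\qquad\mathcal N_1-\mathcal M_{1+iy}\ \text{is completely positive}.
$$
*Let $\rho,\sigma$ be states on $RA$, and put $\rho':=\mathcal N_0(\rho)$ and $\sigma':=\mathcal N_1(\sigma)$. If $d:=\widetilde D_\theta(\rho\|\sigma)$ and $d':=\widetilde D_\theta(\rho'\|\sigma')$ are finite, then*
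$$
d'\le d+b-g_\theta,\qquad g_\theta:=\frac2\theta\inf_\zeta\int ds\,k_\theta(s)\,h(M(2is),\zeta). \tag{10}
$$

*Proof.* Let $\kappa,\kappa'$ be the states in (3) for the two pairs, and put $\delta:=d+b-d'$. Regard the Hilbert–Schmidt operator
$$
\psi(z):=\sigma^{z/2}\kappa^{(1-z)/2}
$$
as a vector on $RA$ and a purifying system $R'$. It is bounded, continuous, and analytic (Appendix A). It is a unit vector when $\operatorname{Re}z=0$. Its marginal $\psi\psi^\dagger$ equals $e^{-\theta d}\rho$ at $z=\theta$, and is at most $\sigma$ when $\operatorname{Re}z=1$.

Regard the vector $\Xi(z):=M(z)\psi(z)$ in turn as a Hilbert–Schmidt operator into $RB$. Then
$$
\Xi(\theta)\Xi(\theta)^\dagger=e^{-\theta(d+b)}\rho',\qquad\Xi(1+iy)\Xi(1+iy)^\dagger\le\sigma'. \tag{11}
$$

Let $P$ be the finite-rank spectral projection of $\sigma'$ for the eigenvalues above $1/m$, with $m$ large. The operator $Y:=\sigma'^{-\theta/2}P\,\Xi(\theta)$ satisfies $YY^\dagger=e^{-\theta\delta}P\kappa'^{\,1-\theta}P$. Write its polar decomposition as
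$$
Y=c_m\,\tau^{(1-\theta)/2}U,
$$
where $c_m>0$, $\tau$ is a state on the range of $P$, and $UU^\dagger$ is the support projection of $\tau$. As $m\to\infty$,
$$
c_m^2=e^{-\theta\delta}\,\|P\kappa'^{\,1-\theta}P\|_{1/(1-\theta)}\longrightarrow e^{-\theta\delta}.
$$

Consider the bounded analytic function
$$
f(z):=\operatorname{Tr}\big[U^\dagger\tau^{(1+z)/2}\sigma'^{-z/2}P\,\Xi(z)\big],
$$
for which $f(\theta)=c_m$. When $\operatorname{Re}z=1$, we have $\|\tau^{(1+z)/2}\|_1=1$, and (11) gives $\|\sigma'^{-z/2}P\,\Xi(z)\|\le1$. Hence $|f|\le1$ on that line.

On the other boundary line, $f(2is)=\langle\Phi_s,\Xi(2is)\rangle$ with $\Phi_s:=\sigma'^{\,is}\tau^{1/2-is}U$. This is a unit vector, and $\Phi_s^\dagger\Phi_s=U^\dagger\tau U$. Its marginal $\zeta$ on $W$ is therefore *independent of $s$*. Since $\psi(2is)$ is a normalized probe, monotonicity of the fidelity gives
$$
|f(2is)|\le1-h(M(2is),\zeta).
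$$
Finally, $|f|$ is bounded and subharmonic, so
$$
c_m\le\theta+\int ds\,k_\theta(s)\,|f(2is)|\le1-\tfrac12\theta g_\theta\le e^{-\theta g_\theta/2}.
$$
Letting $m\to\infty$ yields $\delta\ge g_\theta$. ∎

Apply the lemma to each call of a strategy, and data processing to each intermediate operation. Provided the divergences stay finite, the final states have divergence at most $n(b-g_\theta)$. Data processing under the final measurement then gives
$$
1-\alpha_n\le\big(e^{n(b-g_\theta)}\beta_n\big)^\theta. \tag{12}
$$

For Theorem 1, take $\theta$ small enough that $b=b_\theta:=\widetilde D_\theta(\omega_0\|\omega_1)$ is finite. Let $\kappa_\theta$ be the corresponding environment state in (3), and set
$$
M(z):=V_{\eta_\theta(z)},\qquad\eta_\theta(z):=\omega_1^{z/2}\kappa_\theta^{(1-z)/2}.
$$
The function $\eta_\theta$ has the properties listed above for $\psi$, so the hypotheses of Lemma 6 hold. The divergences stay finite because (2), additivity, and data processing give $d'\le d+b_\theta$.

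As $\theta\downarrow0$, we have $b_\theta\to D$, and $\eta_\theta(2is)\to\Omega_s$ for each $s$ (Appendix A). By (5), (9), and dominated convergence, $\liminf_{\theta\downarrow0}g_\theta\ge g$. Given $r>D-g$, choose $\theta$ with $b_\theta-g_\theta<r$. Then (12) proves (7).

In particular, $\limsup_nZ_n(\varepsilon)\le D-g$, so (a) implies (b) in Theorem 1.

## VI. Attainability

Since (d) trivially implies (a), the next two subsections complete the proof of Theorem 1.

### A. Simulating the clock channel

We prove that (b) implies (c). If $g=0$, choose states $\zeta_j$ for which the integral in (6) tends to zero. The functions $s\mapsto h(V_{\Omega_s},\zeta_j)$ are nonnegative and, by (5), equicontinuous. They therefore tend to zero at every $s$.

Hence there are unit vectors $\psi_{j,s}$ on $RA$, with $R$ infinite-dimensional, such that the $W$-marginal of $V_{\Omega_s}\psi_{j,s}$ has fidelity tending to one with $\zeta_j$. By the triangle inequality for the Bures distance and Uhlmann's theorem, there are unitaries $u_{j,s}$ on $RB$ such that
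$$
\big\|u_{j,s}V_\eta\psi_{j,s}-V_{w_s\eta}\psi_{j,0}\big\|\xrightarrow[j\to\infty]{}0 \tag{13}
$$
for $\eta=\Omega_s$.

We claim that (13) holds for *every* $\eta\in\mathcal K$. The vector inside the norm depends on $\eta$ through a linear map of norm at most two. Right multiplication of $\eta$ by a bounded measurable family $a(x)$ acts on $\bar E$, controlled on $x$. It commutes with $V$, $u_{j,s}$, and $w_s$, so (13) holds for all $\eta=\Omega_sa$. These vectors are dense in $\mathcal K$, because faithfulness implies that almost every $\Omega_s(x)$ has dense range. This proves the claim.

Let $s\mapsto[s]_m$ be rounding maps with finite ranges such that $[s]_m\to s$, and fix a dense sequence in $\mathcal K$. Choose $j_m$ so that the norm in (13) is below $1/m$ for every $s$ in the $m$th range and for the first $m$ vectors of the sequence.

The protocol $\Theta_m$ acts as follows. Controlled on the clock position $s$, it prepares $\psi_{j_m,[s]_m}$. It calls the channel, applies $u_{j_m,[s]_m}$ under the same control, and discards $RB$.

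Suppose that the channel is $\mathcal N_\omega$, and put $\eta:=\omega^{1/2}$. The protocol multiplies the clock kernel by $\langle\xi_m(s'),\xi_m(s)\rangle$, where
$$
\xi_m(s):=u_{j_m,[s]_m}V_\eta\psi_{j_m,[s]_m}.
$$
By our choice of $j_m$ and strong continuity of $w_s$, this multiplier converges pointwise to $\langle w_{s'}\eta,w_s\eta\rangle=c_\omega(s,s')$. The outputs converge in Hilbert–Schmidt norm by dominated convergence, and hence in trace norm because the limit is a state. Thus (13) implies
$$
\Theta_m(\mathcal N_\omega)\to\mathcal C_\omega\quad\text{for every environment state }\omega. \tag{14}
$$

### B. Reading the clock

We prove that (c) implies (d). Diagonalize $\omega_0(x)=\sum_ka_k|e_k\rangle\langle e_k|$ and $\omega_1(x)=\sum_lb_l|f_l\rangle\langle f_l|$. The Nussbaum–Szkoła distributions [22] on triples $(x,k,l)$ are
$$
\mathbb P:=a_k|\langle e_k|f_l\rangle|^2d\mu,\qquad\mathbb Q:=b_l|\langle e_k|f_l\rangle|^2d\mu .
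$$
The variable $\ell:=\ln(a_k/b_l)$ is $\mathbb P$-integrable, with $\mathbb E_{\mathbb P}\ell=D$ and $\mathbb E_{\mathbb Q}e^\ell=1$.

Define the clock momentum so that multiplication by $e^{is\ell}$ raises it by $\ell$. Fix $\delta>0$ and a unit vector $\varphi$ with momentum in $[-\delta,\delta]$. Prepare the wave function $\sqrt n\,\varphi(ns)$, send it through the clock channel $n$ times, and measure the momentum. Decide $\omega_0$ if the result is at least $n(D-\delta)$.

Under $\omega_1$, (4) gives $c_{\omega_1}(s,s')=\mathbb E_{\mathbb Q}\,e^{i(s-s')\ell}$. Each call thus adds an independent copy of $\ell$ to the momentum. Markov's inequality yields
$$
\beta_n\le\mathbb Q^{\otimes n}\big[\ell_1+\dots+\ell_n\ge n(D-2\delta)\big]\le e^{-n(D-2\delta)}.
$$

Under $\omega_0$, put
$$
\chi(s):=\langle\Omega_0,w_s\Omega_0\rangle=\mathbb E_{\mathbb P}\,e^{is\ell}=1+isD+o(s).
$$
Then $\|(w_s-1)\Omega_0\|^2=2-2\operatorname{Re}\chi(s)=o(s)$, and so
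$$
\begin{aligned}
c_{\omega_0}(s,s')&=\chi(s)+\overline{\chi(s')}-1+\big\langle(w_{s'}-1)\Omega_0,(w_s-1)\Omega_0\big\rangle\\
&=1+i(s-s')D+o(|s|+|s'|).
\end{aligned}
$$
Consequently, $c_{\omega_0}(y/n,y'/n)^n\to e^{i(y-y')D}$ for all $y,y'$. In the variable $y=ns$, the final clock state therefore converges in trace norm to the pure state $e^{iDy}\varphi(y)$. Its momentum is at least $D-\delta$, so $\alpha_n\to0$.

For each fixed $n$, replacing the clock channel by $\Theta_m(\mathcal N_i)$ changes both error probabilities arbitrarily little when $m$ is large. Hence $\liminf_nZ_n(\varepsilon)\ge D-2\delta$ for every $\delta>0$. Together with (7), this proves Theorem 1. ∎

### C. Seizing a classical environment

We now prove Theorem 2.

*(a) ⇒ (b).* Conditioning a strategy on the environment values $x_1,\dots,x_n$ defines a classical test with the same errors. Conversely, seizing each sample approximates any classical test. This is the argument of [1].

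*(b) ⇒ (c) ⇒ (d).* The first implication is Chernoff's theorem. For the second, the convex function $\lambda\mapsto\ln\int p^\lambda q^{1-\lambda}$ vanishes at $0$ and $1$ and is negative in between. At its interior minimizer, $D(r_\lambda\|p)=D(r_\lambda\|q)=C(p\|q)$.

*(d) ⇒ (a).* Run the strategies on the third channel $\mathcal N_{r_\lambda}$. One of the two answers has probability at least $1/2$ for infinitely many $n$.

If that answer is "$p$", the strategies test $r_\lambda$ against $q$ with type I error at most $1/2$ and type II exponent at least $D(r_\lambda\|q)$. If it is "$q$", they likewise test $r_\lambda$ against $p$ with exponent at least $D(r_\lambda\|p)$. These pairs have finite Rényi divergences of orders $1/\lambda$ and $1/(1-\lambda)$, respectively. Theorem 1 thus gives $g=0$ for one of them.

The logarithmic likelihood ratio of that pair is a nonzero multiple of $L$ plus a constant. After rescaling $s$ and absorbing a phase into $u_{j,s}$, we obtain (13), and hence (14), with
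$$
w_s=e^{isL}. \tag{15}
$$
This clock channel adds $L(x)$ to the momentum. One call therefore produces a sample of $Y=L(x)+\xi$, to arbitrary accuracy in total variation, where $\xi$ is independent noise with $|\xi|\le\delta$.

Given $Y$, draw $x'$ from the conditional distribution of $x$ computed under $q$. If $x\sim q$, then $x'\sim q$, and $|L(x)-L(x')|\le2\delta$ almost surely. If $x\sim p$, the density of $x'$ relative to $q$ is $\mathbb E_q[e^{L(x)}\,|\,x']$, which lies within a factor $e^{\pm2\delta}$ of $e^{L(x')}$. Letting $\delta\to0$ proves (a).

Finally, assume the additional integrability condition. Condition (b) implies Theorem 1(d) by the classical Stein lemma. Conversely, Theorem 1(b) gives (13) with the cocycle (15), and hence seizability as above. ∎

## VII. General Hamiltonians

We prove Theorem 3. Here $V_t=e^{-iHt}$ and $W=\mathcal K=L^2(\mathbb R)$.

### A. Thickness is sufficient

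Fix a positive $\gamma\in\Gamma$, an integer $d$, and $0<\delta<\gamma/4$. Thickness provides a real number $e$ and orthonormal vectors $\phi_0,\dots,\phi_{d-1}$ such that the energy of $\phi_k$ lies within $2\delta$ of $e+k\gamma$. On their span, $e^{-iHt}$ agrees with
$$
\phi_k\mapsto e^{-i(e+k\gamma)t}\phi_k
$$
up to an error $2\delta|t|$ in norm.

We can therefore use the uniform superposition and Fourier measurement of [1, Section VI A]. As $d\to\infty$ and $\delta\to0$, they estimate $t$ modulo $2\pi/\gamma$ with an error tending to zero in probability, uniformly for $t$ in bounded sets.

If the spectrum is $\mathbb R$-thick, take $\gamma$ small. For every $m$, we obtain an estimate of $t$ with error at most $m^{-2}$, with probability at least $1-1/m$, whenever $|t|\le m$. Add independent normal noise of width $1/m$. For any density $p$, the distribution of the result is within $o(1)$ in total variation of the convolution of $p$ with that noise. This convolution converges to $p$ in $L^1$.

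If $\Gamma=(2\pi/t_0)\mathbb Z$, take $\gamma=2\pi/t_0$. The same procedure seizes the distribution of $t$ modulo $t_0$. Because $L$ has period $t_0$, the conditional distribution of $t$ given this residue is the same under $p$ and $q$. Sampling from it completes the protocol.

### B. Thickness is necessary

The state left in $W$,
$$
\Lambda(\rho,\eta):=\operatorname{Tr}_B[V_\eta\rho V_\eta^\dagger],
$$
has integral kernel $\eta(t)\overline{\eta(t')}\operatorname{Tr}[\rho\,e^{-iH(t-t')}]$. It is a mixture of the vectors $e^{-iet}\eta(t)$, with $e$ distributed as the energy of $\rho$.

Suppose that the conditions of Theorem 2 hold. Section VI C gives (13) with the cocycle (15). Let $\rho_{j,s}$ be the $A$-marginal of $\psi_{j,s}$. For all $s$ and $\eta$,
$$
\big\|\Lambda(\rho_{j,s},\eta)-e^{isL}\Lambda(\rho_{j,0},\eta)e^{-isL}\big\|_1\to0 .
$$
Put $S_m:=2^{-m}\mathbb Z\cap[0,m)$. Choose $j_m$ so that this norm is below $1/m$ for all $s\in S_m$ and for the first $m$ vectors of a dense sequence. Let $\bar\rho_m$ be the average of $\rho_{j_m,s}$ over $s\in S_m$, and put $\Lambda_m(\eta):=\Lambda(\bar\rho_m,\eta)$. Define
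$$
\mathcal F:=\big\{f\in L^\infty(\mathbb R):\ \|[f,\Lambda_m(\eta)]\|_1\to0\ \text{ for all }\eta\big\}.
$$
A fixed dyadic shift changes only a vanishing fraction of $S_m$. Hence $e^{isL}\in\mathcal F$ for every dyadic rational $s$.

The set $\mathcal F$ is a unital $*$-algebra, by the Leibniz rule for commutators. It is strongly closed, because $\|[f,\Lambda_m(\eta)]\|_1\le2\|f\eta\|\,\|\eta\|$ uniformly in $m$. It is translation invariant, because translating $\eta$ conjugates $\Lambda_m(\eta)$ by the same translation.

Every translation-invariant von Neumann subalgebra of $L^\infty(\mathbb R)$ consists of all functions invariant under some closed subgroup $K$ [23]. Since $e^{isL}\in\mathcal F$ for all dyadic $s$, every element of $K$ is a period of $L$. It follows that $e^{-i\gamma t}\in\mathcal F$ for every $\gamma\in\Gamma$.

Now take a unit vector $\eta$ with frequencies in $[-\delta/2,\delta/2]$, where $e^{-i\nu t}$ has frequency $\nu$. Measure the frequency $\nu$ in the state $\Lambda_m(\eta)$. It lies within $\delta$ of the spectrum of $H$ with probability one.

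Conjugation by $e^{-i\gamma t}$ shifts $\nu$ by $\gamma$, but changes the state by $o(1)$ in trace norm when $\gamma\in\Gamma$. Thus $\nu+\gamma$ also lies within $\delta$ of the spectrum, with probability tending to one. For any finite $S\subset\Gamma$, a union bound gives a value of $\nu$ for which all of $\nu+S$ lies within $\delta$ of the spectrum. The spectrum is therefore $\Gamma$-thick. ∎

## VIII. Conclusion

Under the assumptions of Theorem 1, a property of one channel use decides whether adaptive strategies attain the Stein exponent of the environment. For classical environments with a common support, seizing is the only way to attain the classical Chernoff or Hoeffding exponents. For evolution for a random time with positive density, seizing is possible exactly when the spectrum is thick. Noncommuting environments allow another mechanism, in which a clock accumulates the relative entropy coherently over many calls.

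Fisher information behaves differently. Let $H$ have eigenvalues $0,1,\frac12,\frac13,\dots$, and let $t$ be normal with variance $v$ and unknown mean. Two levels at distance $\Delta$ form a dephasing qubit with asymptotic Fisher information $\Delta^2/(e^{v\Delta^2}-1)$ per call [24]. This approaches the classical value $1/v$ as $\Delta\to0$. Yet Theorems 2 and 3 exclude the classical Stein and Chernoff exponents for any two distinct means.

Our arguments do not cover environment states with different supports. They also leave open whether attaining the Chernoff exponent of a noncommuting environment forces seizability.

## Appendix A: Continuity statements

In eigenbases of $\sigma$ and $\kappa$, the operator $\sigma^{z/2}\kappa^{(1-z)/2}$ has entries $\sigma_k^{z/2}\kappa_l^{(1-z)/2}\langle k|l\rangle$. On the strip, their squared moduli are at most $(\sigma_k+\kappa_l)|\langle k|l\rangle|^2$, and these bounds sum to at most two. Dominated convergence gives boundedness and continuity in Hilbert–Schmidt norm, and Morera's theorem gives analyticity. For environment states, the same argument applies with an additional integral over $x$.

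It remains to prove that $\eta_\theta(2is)\to\Omega_s$. Fix $\theta_0$ with $b_{\theta_0}<\infty$, and put $K_\theta:=e^{\theta b_\theta}\kappa_\theta^{1-\theta}$ for $\theta\le\theta_0$. By (3) and faithfulness of $\omega_1$,
$$
K_\theta=\omega_1^{(\theta_0-\theta)/2}K_{\theta_0}\,\omega_1^{(\theta_0-\theta)/2}.
$$
For almost every $x$, this converges to $\omega_0(x)$ in operator norm as $\theta\downarrow0$. Since $\theta b_\theta\to0$, the continuous functional calculus gives $\kappa_\theta^{1/2-is}(x)\to\omega_0^{1/2-is}(x)$.

Both families are unit vectors in $\mathcal K$. Almost-everywhere convergence of matrix entries, together with equality of norms, implies convergence in $\mathcal K$. Multiplying by the unitary $\omega_1^{is}$ proves the statement.

## Appendix B: Proof of Theorem 4

Let $V_1:A\to B\otimes W$ be the minimal Stinespring isometry of $\mathcal N_1$ with Choi vector $J_1^{1/2}$. The transpose of $J_1^{-1/2}J_0J_1^{-1/2}$ is a positive definite operator $T$ on $W$, and $V_0:=T^{1/2}V_1$ is a Stinespring isometry of $\mathcal N_0$.

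Put $L:=\ln T$. Applying the identity $YY^\dagger\ln(YY^\dagger)=Y\ln(Y^\dagger Y)Y^\dagger$ to $Y=J_1^{-1/2}J_0^{1/2}$ turns (8) into $\widehat D=\lambda_{\max}(V_0^\dagger LV_0)$. Define
$$
N_\theta:=\big\|V_1^\dagger T^{1/(1-\theta)}V_1\big\|=1+\theta\widehat D+O(\theta^2),\qquad
M_\theta(z):=\Big(\frac{T^{1/(1-\theta)}}{N_\theta}\Big)^{(1-z)/2}V_1 .
$$
This family satisfies the hypotheses of Lemma 6 with $b=\frac{1-\theta}{\theta}\ln N_\theta$, which tends to $\widehat D$. The divergences stay finite because $\|T\|\mathcal N_1-\mathcal N_0$ is completely positive, so that $d'\le d+\ln\|T\|$. Thus (12) gives
$$
\limsup_nZ_n(\varepsilon)\le b-g_\theta .
$$
In particular, $\limsup_nZ_n(\varepsilon)\le\widehat D$, and the "if" direction follows from the classical Stein lemma.

Conversely, if equality holds, then $g_\theta\to0$. Choose states $\zeta_\theta$ with
$$
\int ds\,k_\theta(s)\,h(M_\theta(2is),\zeta_\theta)=o(\theta), \tag{B1}
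$$
and pass to a sequence $\theta\downarrow0$ along which $\zeta_\theta\to\zeta$.

Since $M_\theta(2is)\to T^{-is}V_0$, the bound (9), Fatou's lemma, and continuity give $h(T^{-is}V_0,\zeta)=0$ for all $s$. Hence every $T^{is}\zeta T^{-is}$ belongs to the compact convex set $\{\operatorname{Tr}_B[V_0\rho V_0^\dagger]\}_\rho$. So does the long-time average
$$
\bar\zeta=\sum_\lambda P_\lambda\zeta P_\lambda,
$$
where $T=\sum_\lambda\lambda P_\lambda$ is the spectral decomposition.

Next we show that $\operatorname{Tr}[L\zeta]=\widehat D$. As $k_\theta$ has mass $1-\theta$, (B1) provides numbers $s_\theta$ and states $\rho_\theta$ such that
$$
\xi_\theta:=\operatorname{Tr}_B\big[M_\theta(2is_\theta)\rho_\theta M_\theta(2is_\theta)^\dagger\big]
\quad\text{satisfies}\quad F(\xi_\theta,\zeta_\theta)=1-o(\theta).
$$
In particular, $\xi_\theta\to\zeta$, and
$$
1-o(\theta)\le\operatorname{Tr}\xi_\theta=1+\theta\big(\operatorname{Tr}[\rho_\theta V_0^\dagger LV_0]-\widehat D\big)+O(\theta^2).
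$$
Thus $\operatorname{Tr}[\rho_\theta V_0^\dagger LV_0]\to\widehat D$. This number differs from $\operatorname{Tr}[L\xi_\theta]$ by $O(\theta)$, because $L$ commutes with $T$. Hence $\operatorname{Tr}[L\bar\zeta]=\operatorname{Tr}[L\zeta]=\widehat D$.

Choose a pure probe $\psi$ on $RA$ for which $V_0\psi$ has $W$-marginal $\bar\zeta$. Since $P_\lambda\bar\zeta P_{\lambda'}=0$ for $\lambda\ne\lambda'$, the $RB$-marginals of the vectors $P_\lambda V_0\psi$ have mutually orthogonal supports. Moreover,
$$
V_1\psi=\sum_\lambda\lambda^{-1/2}P_\lambda V_0\psi .
$$
Measuring those supports therefore gives the outcome $\lambda$ with probability $\operatorname{Tr}[P_\lambda\bar\zeta]$ under $\mathcal N_0$, and with probability $\lambda^{-1}\operatorname{Tr}[P_\lambda\bar\zeta]$ under $\mathcal N_1$. The relative entropy of these distributions is $\operatorname{Tr}[L\bar\zeta]=\widehat D$. ∎
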